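\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\step}[2]{\par\medskip\noindent\textit{Step #1: #2. --- }}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\sing}{sing\,supp}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Wc}{\mathcal W}
\newcommand{\h}{{\mathrm h}}
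\newcommand{\p}{{\mathrm p}}
\newcommand{\eu}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diff}{\,\mathrm d}

\title{Trading regularity for time in the null-controllability of parabolic-transport systems with several control regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear parabolic-transport systems with constant coefficients on the one-dimensional torus, when each control acts on its own open region. We ask whether smoother initial conditions can then be steered to zero faster, and we show that this can happen. Assuming nonzero transport speeds and the spectral Kalman rank condition, we compute the minimal time $T^*(s)$ for the null-controllability of all $H^s$ data with $L^2$ controls. It is a nonincreasing step function of $s$ that jumps only at integers. For $d$ equations, of which $d_\h$ are transport equations, it is constant for $s\geq d(d-1)-d_\h(d_\h-1)/2$, and this threshold is optimal. Below the last step, some single Fourier modes cannot be steered to zero. The positive results come from a local characterization, under a geometric condition, of the data that can be steered to zero by controls compactly supported in given open space-time regions. For a single region, nonzero speeds and any time larger than the transport time, we obtain the exact space of null-controllable data. This solves a problem, and proves a conjecture, of Koenig and Lissy. As an application, we treat the linearized Navier--Stokes--Fourier system.
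\end{abstract}

\section{Introduction}

\subsection{Context and state of the art}

Parabolic-transport systems, such as the linearized compressible Navier--Stokes equations, are subject to two obstructions to null-controllability at high frequency.

The first one is time. Beauchard, Koenig and Le Balc'h~\cite{BKL20} considered such systems on the torus, with constant coefficients and a control on every equation, localized in an open set $\omega$. They proved that the minimal time is the time $T^*$ that the slowest characteristic takes to cross the largest gap of $\omega$.

The second one is regularity. Koenig and Lissy~\cite{KL23} allowed an arbitrary control matrix. For $d$ equations and $T>T^*$, they proved that all $H^{4d(d-1)}$ data are null-controllable if and only if a Kalman condition holds at each frequency, and that $L^2$ data need not be. They also showed that no Sobolev regularity allows one to go below $T^*$. The two obstructions thus look unrelated. The exact space of null-controllable data is left open in \cite[\S1.2.3]{BKL20} and in \cite[\S1.4]{KL23}.

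In both articles, all the controls act on the same set. But a mass source, a force and a heat source have no reason to be at the same place. This suggests the following question.
\begin{quote}
\emph{If each control has its own region, can regularity be traded for time, and at what rate?}
\end{quote}
We have not found this question in the literature. The method of~\cite{KL23} does not reach it, since it replaces a fictitious control by a combination of all the actual controls at the same point.

We answer it by a formula. For the Navier--Stokes--Fourier system linearized around a flow of speed $\bar v\neq0$, with a mass source on $\omega_1$, a force on $\omega_2$ and a heat source on $\omega_3$, the minimal times for $L^2$, $H^1$ and $H^2$ data are respectively
\begin{equation}\label{eq-three}
\frac{\ell(\omega_1)}{|\bar v|},\qquad \frac{\ell(\omega_1\cup\omega_2)}{|\bar v|},\qquad \frac{\ell(\omega_1\cup\omega_2\cup\omega_3)}{|\bar v|},
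\end{equation}
where $\ell$ is the length of the largest gap. Each additional derivative makes one more actuator useful.

Let us mention other related works. Controls on different regions were studied by Olive~\cite{Olive12} for parabolic systems. Sobolev spaces shifted by indirect couplings are familiar for cascades of wave equations~\cite{Alabau}. The space $H^1\times L^2$ appears in~\cite{CMRR14} for the linearized barotropic Navier--Stokes system controlled by a force. For pure transport systems on the line with one control region, Simpore~\cite{Simpore1,Simpore2} recently obtained exact controllability in spaces adapted to the Kalman structure. Finally, for Grushin equations, a link between the control time and the regularity of the data is known at the analytic scale~\cite{BMM15}.

\subsection{Presentation of the system under study}

Let $T>0$, $\T=\R/2\pi\Z$, $A,B,K\in\mathcal M_d(\R)$, and let $M\in\mathcal M_{d,m}(\R)$ have columns $M_1,\dots,M_m$. Given nonempty open sets $Q_1,\dots,Q_m\subset(0,T)\times\T$, we consider
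\begin{equation}\label{Syst}\tag{Sys}
\partial_tf-B\partial_x^2f+A\partial_xf+Kf=\sum_{j=1}^mM_ju_j\quad\text{in }(0,T)\times\T,\qquad f(0,\cdot)=f_0,
\end{equation}
where $f_0\in L^2(\T)^d$ and each $u_j\in L^2(Q_j)$ is extended by $0$. We say that $u$ steers $f_0$ to $0$ if $f(T,\cdot)=0$. The main case is that of \emph{fixed regions}, $Q_j=(0,T)\times\omega_j$. Data and controls are complex valued; the real case follows by taking real and imaginary parts.

Throughout the article, we make the hypotheses of~\cite{BKL20,KL23}, where $A'$ is the upper left $d_\h\times d_\h$ block of $A$:
\begin{gather}
d=d_\h+d_\p,\quad d_\h\geq1,\quad d_\p\geq1,\tag{H.1}\label{H1}\\
B=\begin{pmatrix}0&0\\0&D\end{pmatrix},\quad D\in\mathcal M_{d_\p}(\R),\tag{H.2}\\
\Re(\Sp(D))\subset(0,+\infty),\tag{H.3}\label{H3}\\
A'\text{ is diagonalizable and }\Sp(A')\subset\R.\tag{H.4}\label{H4}
\end{gather}
The eigenvalues $\mu$ of $A'$ are called the \emph{speeds}, and $d_\mu$ is the multiplicity of $\mu$.

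\subsection{Main results}\label{ssec-main}

Let $e_n(x)=\eu^{\iu nx}$ and let $c_n$ denote the Fourier coefficients. Set
\[
\Bc(\zeta)=\zeta^2B-\zeta A-K,\qquad B_n=\Bc(\iu n),\qquad [B_n|M]=\begin{pmatrix}M&B_nM&\cdots&B_n^{d-1}M\end{pmatrix}.
\]
As recalled in Section~\ref{sec-prelim}, there is a $d\times d$ matrix $G(z)$, holomorphic and invertible near $z=0$, that block-diagonalizes $\Bc(1/z)$. It consists of a block $G_\mu$ of $d_\mu$ rows for each speed and a block $G_\p$ of $d_\p$ rows, with
\begin{equation}\label{eq-G}
G_\mu(z)\Bc(1/z)=\Big(-\frac\mu z+R_\mu(z)\Big)G_\mu(z),\qquad G_\p(z)\Bc(1/z)=\frac{D(z)}{z^2}G_\p(z),
\end{equation}
where $R_\mu(z)$ and $D(z)$ are holomorphic and $D(0)=D$. The action of the $j$-th control on the waves of speed $\mu$ is described by the Kalman matrix
\[
\Kc_{\mu,j}(z)=\begin{pmatrix}G_\mu M_j&R_\mu G_\mu M_j&\cdots&R_\mu^{d_\mu-1}G_\mu M_j\end{pmatrix}.
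\]
For $J\subset\{1,\dots,m\}$, let $\Kc_{\mu,J}$ be obtained by putting the $\Kc_{\mu,j}$, $j\in J$, side by side. We write $\Kc_\mu$ when $J=\{1,\dots,m\}$.

Every matrix $F$ that is meromorphic near $0$ has a Smith form
\begin{equation}\label{eq-smith}
F(z)=U(z)\begin{pmatrix}\diag(z^{p_1},\dots,z^{p_r})&0\\0&0\end{pmatrix}V(z),\qquad p_1\leq\dots\leq p_r,
\end{equation}
with $U,V$ holomorphic and invertible near $0$. We call $r$ the \emph{rank} and the integers $p_i$ the \emph{exponents} of $F$. The sum $p_1+\dots+p_k$ is the least order at $0$ of the $k\times k$ minors. We define the \emph{loss} of the group $J$ at speed $\mu$ by
\[
p_\mu(J)=\begin{cases}\text{the largest exponent of }\Kc_{\mu,J}&\text{if }\rank\Kc_{\mu,J}=d_\mu,\\+\infty&\text{otherwise, in particular if }J=\emptyset.\end{cases}
\]
It does not depend on the choice of $G$.

For $\omega\subset\T$ open, let $\ell(\omega)$ be the largest length of a connected component of $\T\setminus\omega$, with the conventions $\ell(\T)=0$ and $\ell(\emptyset)=+\infty$. For fixed regions, nonzero speeds and $s\in[0,+\infty)$, set
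\begin{equation}\label{eq-Ts}
T^*(s)=\max\bigg\{\frac1{|\mu|}\,\ell\Big(\bigcup_{j\notin J}\omega_j\Big)\colon\ \mu\in\Sp(A'),\ J\subset\{1,\dots,m\},\ p_\mu(J)>s\bigg\}.
\end{equation}
Define $T^*(\infty)$ in the same way, with the condition $p_\mu(J)=+\infty$. Our first result answers the question above.

\begin{theorem}\label{th-time}
Assume \eqref{H1}--\eqref{H4}, that the regions are fixed, that $0\notin\Sp(A')$, and that $\rank[B_n|M]=d$ for every $n\in\Z$. Let $s\in[0,+\infty)$.
\begin{enumerate}
\item If $T>T^*(s)$, every $f_0\in H^s(\T)^d$ can be steered to $0$.
\item If $T<T^*(s)$, some $f_0\in H^s(\T)^d$ cannot be steered to $0$.
\item If $T<T^*(\infty)$, then for every large enough $|n|$ there exists $X\in\C^d$ such that $Xe_n$ cannot be steered to $0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rk-main}
\begin{itemize}
\item The function $T^*(s)$ is nonincreasing and depends only on $\lfloor s\rfloor$. Every nonincreasing and eventually constant sequence of positive numbers is the sequence $(T^*(k))_{k\geq0}$ of some system (Proposition~\ref{th-stairs}).
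\item If all speeds are simple, $G_\mu$ is a left eigenvector of $\Bc(1/z)$. Let $o_{\mu,j}\leq+\infty$ be the order of vanishing of the scalar $G_\mu M_j$ at $0$. Then $p_\mu(J)=\min_{j\in J}o_{\mu,j}$, so that
\begin{equation}\label{eq-simple}
T^*(s)=\max_\mu\frac1{|\mu|}\,\ell\Big(\bigcup_{j\colon o_{\mu,j}\leq s}\omega_j\Big).
\end{equation}
\item If all the $\omega_j$ are equal, $T^*(s)$ is either $+\infty$ or the time $T^*$ of~\cite{BKL20,KL23}. This is why no trade-off is visible there.
\end{itemize}
\end{remark}

The second result tells how many derivatives can be useful.

\begin{theorem}\label{th-bound}
Assume \eqref{H1}--\eqref{H4}, and set
\[
p^*=d(d-1)-\frac{d_\h(d_\h-1)}2.
\]
\begin{enumerate}
\item All the exponents of all the matrices $\Kc_{\mu,J}$ are at most $p^*$. Hence, under the assumptions of Theorem~\ref{th-time}, $T^*(s)=T^*(\infty)<+\infty$ for $s\geq p^*$.
\item For all $d_\h,d_\p\geq1$, there is a system with $m=1$ that satisfies the assumptions of Theorem~\ref{th-time} and has $T^*(s)=+\infty$ for every $s<p^*$.
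\end{enumerate}
\end{theorem}

In particular, the exponent $4d(d-1)$ of \cite[Theorem~1]{KL23} can be replaced by $p^*$, and by no smaller number depending only on $d_\h$ and $d_\p$.

We now describe the null-controllable data themselves. Here the regions $Q_j$ are arbitrary, the speeds may vanish, and no Kalman condition is assumed. Let $\Uc$ be the space of controls $u$ such that each $u_j\in L^2(Q_j)$ has compact support in $Q_j$. Let $\Nc$ be the space of $f_0\in L^2(\T)^d$ that are steered to $0$ by some $u\in\Uc$. Set
\begin{gather*}
E=\{f\in L^2(\T)^d\colon\forall n\in\Z,\ c_n(f)\in\range[B_n|M]\},\\
J_\mu(x)=\{j\colon\exists t\in(0,T),\ (t,x+\mu t)\in Q_j\}.
\end{gather*}
Thus $J_\mu(x)$ lists the controls met by the characteristic of speed $\mu$ that starts at $x$. With $z_n=1/(\iu n)$ and a large fixed $n_0$, we associate to a matrix $F$ meromorphic near $0$ the Fourier multiplier
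\[
\Op(F)v=\sum_{|n|>n_0}F(z_n)c_n(v)e_n.
\]

\begin{theorem}\label{th-local}
Assume \eqref{H1}--\eqref{H4} and the geometric condition
\begin{equation}\label{Geo}\tag{Geo}
\forall\mu\in\Sp(A'),\ \forall x\in\T,\quad\rank\Kc_{\mu,J_\mu(x)}=\rank\Kc_\mu.
\end{equation}
Then $f_0\in\Nc$ if and only if $f_0\in E$ and
\begin{equation}\label{Loc}\tag{Loc}
\begin{gathered}
\text{for all $\mu\in\Sp(A')$ and $x\in\T$, there is a vector $w$ of $L^2(\T)$ functions such that}\\
\Op(G_\mu)f_0-\Op(\Kc_{\mu,J_\mu(x)})w\ \text{ is $C^\infty$ near $x$.}
\end{gathered}
\end{equation}
If \eqref{Geo} fails, so does this characterization: some Fourier mode $Xe_n\in E$ is not in $\Nc$.
\end{theorem}

For large times, the condition \eqref{Loc} takes a global form. Let $p_{\mu,1},\dots,p_{\mu,r_\mu}$ be the exponents of $\Kc_\mu$, let $U_\mu$ be the left factor of its Smith form, and let $\gamma_{\mu,i}$ be the $i$-th row of $U_\mu^{-1}G_\mu$.

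\begin{corollary}\label{th-space}
Assume \eqref{H1}--\eqref{H4}, that the regions are fixed, and that $|\mu|T>\ell(\omega_j)$ for every speed $\mu$ and every $j$. Then $f_0\in L^2(\T)^d$ can be steered to $0$ by controls $u_j\in L^2((0,T)\times\omega_j)$ if and only if
\[
f_0\in E\quad\text{and}\quad\Op(\gamma_{\mu,i})f_0\in H^{p_{\mu,i}}(\T)\ \text{ for all }\mu\in\Sp(A')\text{ and }1\leq i\leq r_\mu.
\]
\end{corollary}

For a single region and $T>T^*$, this is the space asked for in~\cite{BKL20,KL23}. It depends neither on $T$ nor on $\omega$. If $\gamma=\sum_k\gamma^{(k)}z^k$, the condition $\Op(\gamma)f_0\in H^p$ means $\sum_{k<p}\gamma^{(k)}\partial_x^{p-k}f_0\in L^2$. So the space is defined inside $E$ by at most $d_\h$ differential conditions. It is not a product of Sobolev spaces in general (Proposition~\ref{th-NS}).

\subsection{Scope and organization of the article}

We do not treat the critical time $T=T^*(s)$. Theorem~\ref{th-local} concerns compactly supported controls, whereas Theorem~\ref{th-time} and Corollary~\ref{th-space} concern all $L^2$ controls. When \eqref{Geo} fails, we do not describe $\Nc$.

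Section~\ref{sec-prelim} collects the spectral preliminaries. Section~\ref{sec-suff} proves the positive results and the first item of Theorem~\ref{th-bound}. Its general plan, which treats separately the hyperbolic, parabolic and low frequencies, is due to Lebeau and Zuazua~\cite{LZ98} and was adapted to these systems in~\cite{BKL20}. We use the iteration of Lebeau and Robbiano~\cite{LR95} and, on single Fourier modes, the algebraic solvability of~\cite{LL17,KL23}. The last step is a variant of the compactness-uniqueness arguments of \cite[Appendix~A]{KL23} and~\cite{Olive26}, with translations in space instead of time. The main new difficulty is that the spaces $\Op(\Kc_{\mu,J})L^2$ vary with the characteristic and need not be stable under multiplication by cutoff functions. It is handled in Lemma~\ref{th-glue}.

Section~\ref{sec-nec} proves the necessary conditions. Section~\ref{sec-ex} contains the examples and the proof of the conjecture of \cite[\S5.1]{KL23}. The second item of Theorem~\ref{th-bound} is purely algebraic and is proved in Appendix~\ref{app}.

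\section{Notations and preliminary results}\label{sec-prelim}

\subsection{Block diagonalization and Fourier multipliers}

We apply \cite[Propositions~5--7]{BKL20}, with $z$ changed into $-z$. They give projections $\Pi_\alpha(z)$, $\alpha\in\Sp(A')\cup\{\p\}$, holomorphic near $0$, that sum to $\Id$, annihilate each other and commute with $z^2\Bc(1/z)=B-zA-z^2K$. Moreover $\Pi_\mu$ has rank $d_\mu$, $\Pi_\p(0)=\diag(0,\Id)$, and $(\Bc(1/z)+\mu/z)\Pi_\mu(z)$ is holomorphic.

The matrix $S(z)=\sum_\alpha\Pi_\alpha(0)\Pi_\alpha(z)$ satisfies $S(0)=\Id$ and $S(z)\Pi_\alpha(z)=\Pi_\alpha(0)S(z)$. Composing it with a constant change of basis gives a matrix $G$ as in~\eqref{eq-G}. For small $z\neq0$, the blocks in~\eqref{eq-G} have disjoint spectra. Hence another choice of $G$ multiplies $G_\mu$ and $\Kc_{\mu,J}$ on the left by the same holomorphic invertible matrix, and leaves the exponents unchanged.

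For $F$ as in~\eqref{eq-smith}, set
\[
F^+=V^{-1}\begin{pmatrix}\diag(z^{-p_1},\dots,z^{-p_r})&0\\0&0\end{pmatrix}U^{-1}.
\]
Then
\begin{equation}\label{eq-plus}
FF^+F=F,\qquad F^+F\text{ is holomorphic},\qquad F^+=O(z^{-p_r}).
\end{equation}

We fix $n_0\geq1$ so large that the following holds. The matrices $G^{\pm1}$, $R_\mu$, $D(\cdot)$, and the factors $U^{\pm1},V^{\pm1}$ of $\Kc_{\mu,J}$, $[\Bc(1/z)|M_j]$ and $[\Bc(1/z)|M]$, are holomorphic near the disc $|z|\leq1/n_0$. On this disc, $\Re(\Sp(D(z)))\subset(0,+\infty)$, and the blocks in~\eqref{eq-G} have disjoint spectra if $z\neq0$.

For $|n|>n_0$, the parabolic projection $P_n=\Pi_\p(z_n)$ is then a polynomial in $B_n$. From~\eqref{eq-G} (see also \cite[Proposition~9]{BKL20}), we have for $0\leq t\leq T$
\begin{equation}\label{eq-decay}
|\eu^{tB_n}|\leq C\quad(n\in\Z),\qquad|\eu^{tB_n}P_n|\leq C\eu^{-cn^2t}\quad(|n|>n_0).
\end{equation}
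The solution of~\eqref{Syst} is given by
\begin{equation}\label{eq-duhamel}
\eu^{-tB_n}c_n(f(t))=c_n(f_0)+\sum_j\int_0^t\eu^{-\tau B_n}M_jc_n(u_j(\tau))\diff\tau.
\end{equation}

Set $E_n=\range[B_n|M]$ and $E_{j,n}=\range[B_n|M_j]$. These spaces are stable under $B_n$, hence under $P_n$. By~\eqref{eq-plus}, the maps $[B_n|M]$ and $[B_n|M_j]$ have right inverses on their ranges, with norms that grow at most polynomially in $n$. We also have
\begin{equation}\label{eq-range}
G_\mu(z_n)E_n=\range\Kc_\mu(z_n)\qquad(|n|>n_0),
\end{equation}
since each side is the smallest $R_\mu(z_n)$-stable space that contains all the $G_\mu(z_n)M_j$.

Finally, the multipliers are pseudolocal: for every distribution $v$ on $\T$,
\begin{equation}\label{eq-pseudo}
\sing(\Op(F)v)\subset\sing(v).
\end{equation}
Indeed, for $k\leq0$, $\Op(z^k)v$ equals $\partial_x^{-k}v$ up to a trigonometric polynomial. For $k>0$, its $k$-th derivative equals $v$ up to a trigonometric polynomial. And for every $N$, $F$ is a Laurent polynomial plus a remainder $O(z^N)$, whose multiplier gains $N$ derivatives.

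\subsection{Action of a control on the hyperbolic components}

For $u\in L^2((0,T)\times\T)$, set
\[
W_{\mu,j}u=\int_0^T\Op\big(\eu^{-tR_\mu}G_\mu M_j\big)\,u(t,\cdot+\mu t)\diff t.
\]
Multiplying~\eqref{eq-duhamel} by $G_\mu(z_n)$ gives, for $|n|>n_0$,
\begin{equation}\label{eq-hyp}
G_\mu(z_n)\eu^{-TB_n}c_n(f(T))=c_n\Big(\Op(G_\mu)f_0+\sum_jW_{\mu,j}u_j\Big).
\end{equation}

Let $\chi_z$ be the characteristic polynomial of $R_\mu(z)$. For $0\leq k<d_\mu$, let $\alpha_k(\cdot,z)$ solve $\chi_z(-\partial_t)\alpha_k=0$ with $(-\partial_t)^l\alpha_k(0,z)=\delta_{kl}$ for $0\leq l<d_\mu$. These functions are holomorphic in $(t,z)$, and for fixed $z$ they are linearly independent on every time interval. By the Cayley--Hamilton theorem, $\eu^{-tR_\mu}=\sum_k\alpha_kR_\mu^k$. If $\alpha^\mu$ is the column of the $\alpha_k$, we get
\begin{equation}\label{eq-alpha}
\eu^{-tR_\mu(z)}G_\mu(z)M_j=\Kc_{\mu,j}(z)\,\alpha^\mu(t,z).
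\end{equation}

\begin{lemma}\label{th-W}
Let $u\in L^2((0,T)\times\T)$.
\begin{enumerate}
\item There exists $w\in L^2(\T)^{d_\mu}$ such that $W_{\mu,j}u=\Op(\Kc_{\mu,j})w$.
\item If $u\in C^\infty([0,T]\times\T)$, then $W_{\mu,j}u$ is smooth.
\item If $I$ is an open arc and $u(t,x+\mu t)=0$ on $(0,T)\times I$, then $W_{\mu,j}u$ is smooth on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq-alpha}, we can take $w=\int_0^T\Op(\alpha^\mu(t,\cdot))u(t,\cdot+\mu t)\diff t$. As $\alpha^\mu$ is bounded, the first two items follow. For the third one, write $\alpha^\mu(t,z)=\sum_{k<N}a_k(t)z^k+O(z^N)$, uniformly in $t$. Up to an element of $H^N$, $w$ is the sum of the terms $\Op(z^k)\int_0^Ta_k(t)u(t,\cdot+\mu t)\diff t$. These are smooth on $I$ by~\eqref{eq-pseudo}. Since $N$ is arbitrary, $w$ is smooth on $I$, and so is $\Op(\Kc_{\mu,j})w$.
\end{proof}

\section{Sufficient conditions for null-controllability}\label{sec-suff}

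\subsection{Control of the hyperbolic singularities}

Let $\Omega_{\mu,j}=\{x\in\T\colon j\in J_\mu(x)\}$, which is an open set. We first glue together the local representations in~\eqref{Loc}.

\begin{lemma}\label{th-glue}
Assume that $f_0$ satisfies~\eqref{Loc}, and let $\mu\in\Sp(A')$. There exist $w_1,\dots,w_m\in L^2(\T)^{d_\mu}$, with $\sing(w_j)\subset\Omega_{\mu,j}$, such that $\Op(G_\mu)f_0-\sum_j\Op(\Kc_{\mu,j})w_j$ is smooth on $\T$.
\end{lemma}

\begin{proof}
Set $\phi=\Op(G_\mu)f_0$ and drop the index $\mu$. A family $(w_j)_{j\in J}$ is always extended by $w_j=0$ for $j\notin J$.

\step1{Gluing away from finitely many points}
Each $x$ has a neighborhood that is contained in all the $\Omega_j$, $j\in J(x)$, and on which the difference in~\eqref{Loc} is smooth. By compactness, we can cut $\T$ into finitely many closed arcs $I_i=[x_i,x_{i+1}]$ and find $w^i=(w^i_j)_j\in L^2$ such that
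\[
\phi-\Op(\Kc)w^i\text{ is smooth near }I_i,\qquad w^i_j=0\text{ unless }I_i\subset\Omega_j.
\]
Set $w^\circ=\sum_i\mathbf 1_{I_i}w^i$ and $g=\phi-\Op(\Kc)w^\circ$. The support of $w^\circ_j$ is contained in $\Omega_j$. Near $I_i$, $g$ equals $\Op(\Kc)(w^i-w^\circ)$ up to a smooth function. By~\eqref{eq-pseudo}, $g$ is smooth outside the points $x_i$.

\step2{Removing the remaining singularities}
Let $J_i=J(x_i)$. For $j\notin J_i$, neither of the two arcs that contain $x_i$ lies in $\Omega_j$, so $w^i_j-w^\circ_j$ vanishes near $x_i$. Hence, with $v^i=(w^i_j-w^\circ_j)_{j\in J_i}$, the function $g-\Op(\Kc_{J_i})v^i$ is smooth near $x_i$. Set
\[
y^i=\Op(\Kc_{J_i}^+\Kc_{J_i})v^i.
\]
By~\eqref{eq-plus}, $y^i\in L^2$ and $\Op(\Kc_{J_i})y^i=\Op(\Kc_{J_i})v^i$. By~\eqref{eq-pseudo}, $y^i-\Op(\Kc_{J_i}^+)g$ is smooth near $x_i$. Therefore $y^i$ is smooth in a punctured neighborhood of $x_i$.

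Let $\chi_i$ be a cutoff function with small support, equal to $1$ near $x_i$. Then $\sing(\chi_iy^i)\subset\{x_i\}$, and $g-\Op(\Kc_{J_i})(\chi_iy^i)$ is smooth near $x_i$. Since $x_i\in\Omega_j$ for $j\in J_i$, the family $w=w^\circ+\sum_i\chi_iy^i$ has the required properties.
\end{proof}

\begin{prop}\label{th-hyp}
If $f_0$ satisfies~\eqref{Loc}, there exists $u\in\Uc$ such that $\Op(G_\mu)f_0+\sum_jW_{\mu,j}u_j$ is smooth for every speed $\mu$.
\end{prop}

\begin{proof}
Fix $\mu$, $j$ and $w\in L^2(\T)^{d_\mu}$ with $\sing(w)\subset\Omega_{\mu,j}$. By Lemma~\ref{th-glue} and linearity, it is enough to find $u\in L^2$, compactly supported in $Q_j$, such that $W_{\mu,j}u-\Op(\Kc_{\mu,j})w$ and all the $W_{\nu,j}u$, $\nu\neq\mu$, are smooth.

Using a partition of unity and discarding a smooth function, we may assume that $w$ has compact support in an open arc $I$, and that
\[
\{(t,x+\mu t)\colon t\in I',\ x\in I\}\subset Q_j
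\]
for some nonempty open interval $I'$. The components of $\alpha^\mu(\cdot,0)$ are linearly independent on $I'$. So there is a row $\theta$ of $d_\mu$ functions in $C_c^\infty(I')$ such that
\[
a(z)=\int\alpha^\mu(t,z)\theta(t)\diff t\quad\text{satisfies}\quad a(0)=\Id.
\]
Let $\chi\in C_c^\infty(I)$ be equal to $1$ near the support of $w$. Set
\[
v=\chi\Op(a^{-1})w,\qquad u(t,x)=\theta(t)v(x-\mu t),
\]
where $\Op(a^{-1})$ omits the finitely many $n$ for which $a(z_n)$ is singular. Then $u$ is in $L^2$ and has compact support in $Q_j$.

By~\eqref{eq-pseudo}, $v-\Op(a^{-1})w$ is smooth. Thus $W_{\mu,j}u=\Op(\Kc_{\mu,j}a)v$ equals $\Op(\Kc_{\mu,j})w$ up to a smooth function. For $\nu\neq\mu$ and $|n|>n_0$,
\[
c_n(W_{\nu,j}u)=\Kc_{\nu,j}(z_n)\Big(\int\alpha^\nu(t,z_n)\theta(t)\eu^{\iu(\nu-\mu)nt}\diff t\Big)c_n(v).
\]
Integrating by parts shows that this decays faster than any power of $n$.
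\end{proof}

\subsection{Control of the parabolic frequencies}

Each control will remove by itself the parabolic component that it creates. We start with finitely many modes.

\begin{lemma}\label{th-low}
Fix $j$ and a nonempty open arc $I$. Let $N\geq1$, $0<\tau\leq T$, and let $g\in L^2(\T)^d$ satisfy $c_n(g)\in E_{j,n}$ for $|n|\leq N$. There exists $u\in C_c^\infty((0,\tau)\times I)$ such that:
\begin{itemize}
\item the solution with initial condition $g$ and source $M_ju$ has no frequency $|n|\leq N$ at time $\tau$;
\item if $|n|\leq N$ and $c_n(g)=0$, then $c_n(u(t))=0$ for all $t$;
\item for every $l\geq0$, $\|u\|_{C^l}\leq C_l\tau^{-d-l}\eu^{CN}\|g\|_{L^2}$, with $C_l$ and $C$ independent of $N$, $\tau$ and $g$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y_n$ be a right inverse of $[B_n|M_j]$ on $E_{j,n}$, with polynomial growth in $n$. Let $\eta\in C_c^\infty(0,1)$ have integral $1$. For $|n|\leq N$, set
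\[
(w_{n,k}(t))_{0\leq k<d}=-\tau^{-1}\eta(t/\tau)\,Y_n\eu^{tB_n}c_n(g),\qquad\theta_n=\sum_{k=0}^{d-1}\partial_t^kw_{n,k}.
\]
Integration by parts gives
\[
\int_0^\tau\eu^{-tB_n}M_j\theta_n\diff t=\int_0^\tau\eu^{-tB_n}\sum_kB_n^kM_jw_{n,k}\diff t=-c_n(g).
\]

Let $\chi\in C_c^\infty(I)$ be nonnegative and equal to $1$ on some arc. The spectral inequality (\cite[Theorem~3]{LZ98}, \cite[Eq.~(90)]{BKL20}) gives $\|\psi\|_{L^2(\T)}^2\leq C\eu^{CN}\int\chi|\psi|^2$ for all trigonometric polynomials $\psi$ of degree at most $N$. On this space, multiplication by $\chi$ followed by orthogonal projection therefore has an inverse of norm at most $C\eu^{CN}$. So there are such polynomials $\psi_n$ with $\|\psi_n\|_{L^2}\leq C\eu^{CN}$ and $c_k(\chi\psi_n)=\delta_{kn}$ for $|k|,|n|\leq N$.

The control $u(t,x)=\sum_{|n|\leq N}\theta_n(t)\chi(x)\psi_n(x)$ satisfies $c_n(u)=\theta_n$ for $|n|\leq N$. This gives the first two items. The third one follows from~\eqref{eq-decay}, the powers of $N$ being absorbed by the exponential.
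\end{proof}

\begin{prop}\label{th-par}
Let $f_0\in E$, $u\in\Uc$ and $n_1\geq n_0$, and let $f$ be the solution of~\eqref{Syst}. There exists $h\in E$ such that:
\begin{enumerate}
\item $f_0-h\in\Nc$;
\item $c_n(h)=\eu^{-TB_n}c_n(f(T))$ for $|n|\leq n_1$;
\item for every $s\geq0$, if $\Op(G_\mu)f_0+\sum_jW_{\mu,j}u_j\in H^s$ for all $\mu$, then $h\in H^s(\T)^d$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Pi$ be the Fourier multiplier equal to $P_n$ for $|n|>n_1$ and to $0$ otherwise. It commutes with the free evolution.

\step1{Splitting between the controls}
Using the right inverses of $[B_n|M]$, write $f_0=\sum_jf_{0,j}$, where the coefficients $c_n(f_{0,j})\in E_{j,n}$ grow at most polynomially. Let $f^j$ be the solution, defined mode by mode, with initial condition $f_{0,j}$ and source $M_ju_j$. Its coefficients stay in $E_{j,n}$.

The support of $u_j$ is compact in the open set $Q_j$. So there is a box $[t_1,t_2]\times\overline I\subset Q_j$, with nonempty interior, such that $u_j=0$ for $t\geq t_1$. Since $t_1>0$, \eqref{eq-decay} gives $\Pi f^j(t_1)\in L^2$.

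\step2{The Lebeau--Robbiano iteration}
We add to $u_j$ a control $\widetilde u_j$ supported in this box. For $k\geq0$, let $N_k=2^kn_1$ and $\tau_k=2^{-k/2}\tau_0$, where $2\sum_k\tau_k=t_2-t_1$. Cut $[t_1,t_2)$ into consecutive intervals of lengths $2\tau_k$. Let $g_k$ be the image under $\Pi$ of the state at the start of the $k$-th interval, so that $g_0=\Pi f^j(t_1)$. We have $c_n(g_k)\in E_{j,n}$.

On the first half of this interval, we use the control given by Lemma~\ref{th-low} for $(N_k,\tau_k,g_k)$. It has no frequency $|n|\leq n_1$. On the second half, we use no control. By~\eqref{eq-decay},
\[
\|g_{k+1}\|_{L^2}\leq C\tau_k^{-d}\exp\big(CN_k-cN_k^2\tau_k\big)\|g_k\|_{L^2}.
\]
Hence $\|g_k\|_{L^2}\leq C'\exp(-c'2^{3k/2})$ for some $C',c'>0$. By the estimate of Lemma~\ref{th-low}, the sum $\widetilde u_j$ of these controls converges in every $C^l$. The image under $\Pi$ of the state vanishes at time $t_2$, and therefore at time $T$.

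\step3{Conclusion}
Let $\widetilde f$ be the solution with initial condition $f_0$ and control $u+\widetilde u\in\Uc$. Then $\Pi\widetilde f(T)=0$. Define $h$ by $c_n(h)=\eu^{-TB_n}c_n(\widetilde f(T))$. We have $G_\p(z_n)c_n(h)=0$ for $|n|>n_1$, and by~\eqref{eq-hyp},
\[
\Op(G_\mu)h=\Op(G_\mu)f_0+\sum_jW_{\mu,j}(u_j+\widetilde u_j).
\]
The $W_{\mu,j}\widetilde u_j$ are smooth and $G^{-1}$ is bounded. This proves that $h\in L^2$, as well as item~3. By~\eqref{eq-duhamel}, $h\in E$ and $u+\widetilde u$ steers $f_0-h$ to $0$. Item~2 holds because $\widetilde u$ has no frequency $|n|\leq n_1$.
\end{proof}

\subsection{Null-controllability of the smooth remainder}

\begin{proof}[Proof of Theorem~\ref{th-local}, sufficiency]
Propositions~\ref{th-hyp} and~\ref{th-par} show that
\begin{equation}\label{eq-mod}
\text{every $f_0\in E$ that satisfies~\eqref{Loc} belongs to }\Nc+(E\cap C^\infty).
\end{equation}
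Let $s\geq0$ be at least as large as all the exponents of all the $\Kc_{\mu,J}$. Consider the Hilbert spaces $H=E\cap H^s(\T)^d$ and $H_1=E\cap H^{s+1}(\T)^d$. It remains to prove that $H\subset\Nc$ when~\eqref{Geo} holds.

\step1{Every $f_0\in H$ satisfies~\eqref{Loc}}
Let $J=J_\mu(x)$. By~\eqref{Geo} and~\eqref{eq-range}, $G_\mu(z_n)c_n(f_0)\in\range\Kc_{\mu,J}(z_n)$ for $|n|>n_0$. By~\eqref{eq-plus}, $w=\Op(\Kc_{\mu,J}^+G_\mu)f_0$ is in $L^2$ and $\Op(\Kc_{\mu,J})w=\Op(G_\mu)f_0$. So~\eqref{eq-mod} gives $H=(\Nc\cap H)+H_1$.

\step2{The space $\Nc\cap H$ is closed and has finite codimension in $H$}
Exhaust each $Q_j$ by increasing compact sets $Q_j^k$, so that every compact subset of $Q_j$ lies in one of them. Let $Z_k$ be the set of $(f_0,u)\in H\times\prod_jL^2(Q_j^k)$ such that $u$ steers $f_0$ to $0$. It is a closed subspace. Let $\Nc_k$ be its projection on $H$.

By Step~1, the ranges of the bounded maps
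\[
\Phi_k\colon((f_0,u),h)\in Z_k\times H_1\longmapsto f_0+h\in H
\]
cover $H$. By Baire's theorem, one of these ranges is not meagre. By the open mapping theorem, this $\Phi_k$ is onto, so it has a bounded right inverse $\Psi$. The map $\Gamma\colon((f_0,u),h)\mapsto h\in H$ is compact, and $\Nc_k$ contains the range of $(\Phi_k-\Gamma)\Psi=\Id-\Gamma\Psi$. This range is closed and has finite codimension, so the same is true of every larger subspace.

In particular, the increasing sequence $(\Nc_k)$ is eventually constant. Thus $\Nc\cap H=\Nc_k$ for some $k$.

\step3{High frequency data are null-controllable}
Small translates in $x$ of the compact set $Q_j^k$ are still contained in $Q_j$. Since the coefficients are constant, $\Nc\cap H=\Nc_k$ is stable under all small translations, and hence under all translations. These are unitary on $H$. The orthogonal complement of $\Nc\cap H$ is therefore a finite-dimensional translation-invariant space, so it is spanned by finitely many modes $Xe_n$. Consequently, there exists $n_1\geq n_0$ such that $\Nc$ contains every $h\in H$ that has no frequency $|n|\leq n_1$.

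\step4{Conclusion}
Let $f_0\in H$. For $|n|\leq n_1$, write $c_n(f_0)=\sum_jX_{j,n}$ with $X_{j,n}\in E_{j,n}$. For each $j$, choose a box $[t_1,t_2]\times\overline I\subset Q_j$, and apply Lemma~\ref{th-low} in it with $N=n_1$ and $g=\sum_{|n|\leq n_1}\eu^{t_1B_n}X_{j,n}e_n$. We get a smooth $u\in\Uc$ such that $c_n(f(T))=0$ for $|n|\leq n_1$.

By Lemma~\ref{th-W} and Proposition~\ref{th-par}, there exists $h\in H$, with no frequency $|n|\leq n_1$, such that $f_0-h\in\Nc$. By Step~3, $h\in\Nc$. Hence $f_0\in\Nc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-time}, item 1]
Let $T>T^*(s)$, $\mu\in\Sp(A')$, $x\in\T$ and $J=J_\mu(x)$. The path $x+\mu t$, $0<t<T$, avoids $\bigcup_{j\notin J}\omega_j$. So $\ell(\bigcup_{j\notin J}\omega_j)\geq|\mu|T>|\mu|T^*(s)$. By~\eqref{eq-Ts}, this forces $p_\mu(J)\leq s$.

Thus $\Kc_{\mu,J}$ has rank $d_\mu$, which gives~\eqref{Geo}, and $\Kc_{\mu,J}^+$ is a right inverse with a pole of order at most $s$. Every $f_0\in H^s$ then satisfies~\eqref{Loc} with $w=\Op(\Kc_{\mu,J}^+G_\mu)f_0$. The Kalman condition gives $E=L^2(\T)^d$, so $f_0\in\Nc$.
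\end{proof}

\subsection{Upper bound on the number of useful derivatives}\label{ssec-bound}

Let $\mathbb K$ be the field of meromorphic germs at $z=0$, and set $\zeta=1/z$. The \emph{degree} of a germ is minus its order at $z=0$. A nonzero polynomial in $\zeta$ has nonnegative degree.

\begin{proof}[Proof of Theorem~\ref{th-bound}, item 1]
Fix $\mu$ and $J$. Let $p_1,\dots,p_r\geq0$ be the exponents of $\Kc_{\mu,J}$, with $r\geq1$, and let $U$ be its left Smith factor. Replace $G_\mu$ by $U^{-1}G_\mu$. Then the $l$-th row of $\Kc_{\mu,J}$ is $O(z^{p_l})$ for $l\leq r$, and vanishes for $l>r$. By the Cayley--Hamilton theorem, the same holds for $R_\mu^kG_\mu M_j$, for all $k\geq0$ and $j\in J$.

\step1{A minor of nonnegative degree}
Let $\mathcal V\subset\mathbb K^d$ be the span of the vectors $\Bc^kM_j$, $k\geq0$, $j\in J$, and let $\rho$ be its dimension. For each $j\in J$ in turn, select $M_j,\Bc M_j,\dots$ as long as they are independent of the vectors already selected. This gives a basis of $\mathcal V$. If a power of $\Bc$ occurs in it, so do all the lower ones. Hence the powers $k_1\leq\dots\leq k_\rho$ that occur satisfy $k_i\leq i-1$.

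Let $Y$ be the $d\times\rho$ matrix of this basis. It is polynomial in $\zeta$ and has rank $\rho$, so one of its $\rho\times\rho$ minors has nonnegative degree. Apply the Cauchy--Binet formula to $Y=G^{-1}(GY)$. As $G^{-1}$ is holomorphic, $GY$ has a $\rho\times\rho$ minor $\Delta\neq0$ with $\deg\Delta\geq0$.

\step2{The rows of this minor}
The blocks in~\eqref{eq-G} have pairwise coprime characteristic polynomials over $\mathbb K$. So the invariant space $G\mathcal V$ is the direct sum of its projections on the blocks. Its projection on the block $\mu$ is $\range\Kc_{\mu,J}=\mathbb K^r\times\{0\}$. Thus $G\mathcal V$ contains the first $r$ coordinate vectors of this block. Since $\Delta\neq0$, a vector of $G\mathcal V$ is determined by its coordinates in the rows of $\Delta$. These rows must therefore include the first $r$ rows of the block $\mu$.

\step3{Conclusion}
By~\eqref{eq-G}, an entry of the $i$-th column of $GY$ has degree at most $2k_i$ in a parabolic row, at most $k_i$ in a hyperbolic row, and at most $k_i-p_l$ in the $l$-th row of the block $\mu$. There are at most $d_\p$ parabolic rows. Expanding $\Delta$, we get
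\[
0\leq\deg\Delta\leq\sum_{k=0}^{d-1}k+\sum_{k=d_\h}^{d-1}k-\sum_{l=1}^rp_l=p^*-\sum_{l=1}^rp_l.
\]
This bounds the exponents. So, for $s\geq p^*$, $p_\mu(J)>s$ is equivalent to $p_\mu(J)=+\infty$, and $T^*(s)=T^*(\infty)$. Under the Kalman condition, \eqref{eq-range} shows that $p_\mu(\{1,\dots,m\})$ is finite. The unions that define $T^*(\infty)$ are then nonempty, and $T^*(\infty)<+\infty$.
\end{proof}

\section{Necessary conditions}\label{sec-nec}

If controls $u_j\in L^2$ steer $f_0$ to $0$, then~\eqref{eq-duhamel} and~\eqref{eq-hyp} give
\begin{equation}\label{eq-nec}
f_0\in E\qquad\text{and}\qquad\Op(G_\mu)f_0=-\sum_jW_{\mu,j}u_j\quad\text{for every }\mu.
\end{equation}

\subsection{Null-controllable data are locally regular}

\begin{proof}[Proof of Theorem~\ref{th-local}, necessity]
Let $u\in\Uc$ steer $f_0$ to $0$, and fix $\mu$ and $x$. For $j\notin J_\mu(x)$, the image of the support of $u_j$ under $(t,y)\mapsto y-\mu t$ is compact and does not contain $x$. So there is an open arc $I\ni x$ such that, with $J=J_\mu(x)$,
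\begin{equation}\label{eq-avoid}
u_j(t,y+\mu t)=0\quad\text{for }(t,y)\in(0,T)\times I\text{ and }j\notin J.
\end{equation}
Now~\eqref{Loc} follows from~\eqref{eq-nec}, using item~1 of Lemma~\ref{th-W} for $j\in J$ and item~3 for $j\notin J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{th-space}]
Let $f_0\in E$. By~\eqref{eq-range}, the components of $\Op(U_\mu^{-1}G_\mu)f_0$ of index $i>r_\mu$ vanish. In view of the Smith form of $\Kc_\mu$, the stated conditions mean that $\Op(G_\mu)f_0\in\Op(\Kc_\mu)L^2$ for every $\mu$. This is necessary by~\eqref{eq-nec} and Lemma~\ref{th-W}. It is sufficient by Theorem~\ref{th-local}, because here $J_\mu(x)=\{1,\dots,m\}$ for all $\mu$ and $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-time}, item 2]
Let $T<T^*(s)$. There exist $\mu$ and $J$ such that $p_\mu(J)>s$ and $|\mu|T<\ell(\bigcup_{j\notin J}\omega_j)$. So there is a nonempty open arc $I$ such that~\eqref{eq-avoid} holds for all controls.

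Let $q=\lfloor s\rfloor+1\leq p_\mu(J)$. Let $\gamma$ be the last row of $U^{-1}$, where $U$ is the left Smith factor of $\Kc_{\mu,J}$, with $U=\Id$ if $J=\emptyset$. Then $\gamma(0)\neq0$ and $\gamma\Kc_{\mu,J}=O(z^q)$. By~\eqref{eq-nec}, Lemma~\ref{th-W} and~\eqref{eq-pseudo}, every $f_0$ that can be steered to $0$ satisfies
\[
\Op(\gamma G_\mu)f_0\in H^q_{\mathrm{loc}}(I).
\]
The row $\gamma G_\mu$ has a right inverse $b$, holomorphic near $|z|\leq1/n_0$, because $U$ and $G$ are invertible there. Take $\varphi\in H^s(\T)$ that is not in $H^q_{\mathrm{loc}}(I)$. Then $f_0=\Op(b)\varphi$ belongs to $H^s(\T)^d$ and violates this condition.
\end{proof}

\subsection{Below the last step, some Fourier modes are not null-controllable}

We use Carlson's theorem \cite[\S9.2]{Boas54} in the following form. Let $F$ be holomorphic near a half-plane $\Re\xi\geq N$, $N\in\Z$, and satisfy $|F(\xi)|\leq C\eu^{a|\xi|}$ there, with $a<\pi$. If $F$ vanishes at all integers $n\geq N$, then $F=0$ on this half-plane. The argument below is in the spirit of Rosier and Rouchon~\cite{RR07}, who disproved spectral controllability through the zeros of the Fourier transform of the control.

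\begin{prop}\label{th-carlson}
Assume that $\rank\Kc_{\mu,J}<\rank\Kc_\mu$. For every large enough $|k|$, there exists $X\in E_k$ with the following property: no $L^2$ control that satisfies~\eqref{eq-avoid} for some nonempty open arc $I$ steers $Xe_k$ to $0$.
\end{prop}

\begin{proof}
Let $U$ be the left Smith factor of $\Kc_{\mu,J}$. The rows of $U^{-1}$ of index larger than $\rank\Kc_{\mu,J}$ annihilate $\Kc_{\mu,J}$. By the rank assumption, one of them, $\gamma$, satisfies $\gamma\Kc_\mu\not\equiv0$. For $|k|>n_0$ large enough, $(\gamma\Kc_\mu)(z_k)\neq0$. By~\eqref{eq-range}, we can choose $X\in E_k$ with $(\gamma G_\mu)(z_k)X=1$.

Suppose that $u$ satisfies~\eqref{eq-avoid} and steers $Xe_k$ to $0$. Choose $x_0\in\R$ and $0<a<\pi$ such that $[x_0-a,x_0+a]$ covers $\T\setminus I$. For $\xi\in\C$ with $|\xi|>n_0$, set
\[
F(\xi)=\frac1{2\pi}\sum_{j\notin J}\int_0^T\!\!\int_{-a}^a\big(\gamma\,\eu^{-tR_\mu}G_\mu M_j\big)\Big(\frac1{\iu\xi}\Big)\,u_j(t,x_0+y+\mu t)\,\eu^{-\iu\xi y}\diff y\diff t.
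\]
This function is holomorphic, and $|F(\xi)|\leq C\eu^{a|\Im\xi|}$.

Apply $\Op(\gamma)$ to the identity in~\eqref{eq-nec}. The terms $j\in J$ disappear by Lemma~\ref{th-W}, and we find $\eu^{-\iu nx_0}F(n)=-\delta_{nk}$ for $|n|>n_0$. By Carlson's theorem, $F$ vanishes on the half-plane $\Re\xi\geq|k|+1$. Hence it vanishes on the connected set $|\xi|>n_0$. This contradicts $F(k)\neq0$.
\end{proof}

\begin{proof}[End of the proofs of Theorems~\ref{th-time} and~\ref{th-local}]
If~\eqref{Geo} fails at $(\mu,x)$, take $J=J_\mu(x)$. Every $u\in\Uc$ satisfies~\eqref{eq-avoid} for some arc $I$, so Proposition~\ref{th-carlson} gives the last assertion of Theorem~\ref{th-local}.

In Theorem~\ref{th-time}, the Kalman condition and~\eqref{eq-range} give $\rank\Kc_\mu=d_\mu$. If $T<T^*(\infty)$, there exist $\mu$ and $J$ with $\rank\Kc_{\mu,J}<d_\mu$ and $|\mu|T<\ell(\bigcup_{j\notin J}\omega_j)$. All controls then satisfy~\eqref{eq-avoid} for some arc $I$, and Proposition~\ref{th-carlson} gives item~3.
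\end{proof}

\section{Systems with one transport equation}\label{sec-ex}

In this section, $d_\h=1$. There is one speed $\mu$, and $G_\mu$ is a row with $G_\mu(0)B=0$. We normalize its first entry to $1$; the other entries vanish at $z=0$.

\subsection{The linearized Navier--Stokes--Fourier system}

Let $\bar v\neq0$ and $a,b,c,e,\nu,\kappa>0$. We consider, with fixed regions $\omega_1,\omega_2,\omega_3$,
\[
\left\{\begin{aligned}
\partial_t\rho+\bar v\partial_x\rho+a\partial_xv&=u_1,\\
\partial_tv+\bar v\partial_xv-\nu\partial_x^2v+b\partial_x\rho+c\partial_x\theta&=u_2,\\
\partial_t\theta+\bar v\partial_x\theta-\kappa\partial_x^2\theta+e\partial_xv&=u_3.
\end{aligned}\right.
\]

\begin{prop}\label{th-NS}
\begin{enumerate}
\item The values of $T^*(s)$ for $0\leq s<1$, for $1\leq s<2$ and for $s\geq2$ are the three numbers in~\eqref{eq-three}.
\item Let $|\bar v|T>\ell(\omega_1\cup\omega_2\cup\omega_3)$. Then $(\rho_0,v_0,\theta_0)\in L^2(\T)^3$ is in $\Nc$ if and only if $\rho_0$ is $H^1$ near every point whose characteristic misses $Q_1$, and $\nu\partial_x\rho_0+av_0$ is $H^1$ near every point whose characteristic misses $Q_1\cup Q_2$.
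\item Let $|\bar v|T>\ell(\omega_3)$. The $L^2$ data that can be steered to $0$ by $u_3$ alone are exactly those with $\int_\T\rho_0=\int_\T v_0=0$ and $\nu\partial_x\rho_0+av_0\in H^1(\T)$.
\end{enumerate}
\end{prop}

\begin{proof}
Here $\mu=\bar v$. With $G_\mu=(1,g_2,g_3)$, the last two columns of~\eqref{eq-G} read
\[
(\nu-z^2R_\mu)g_2=z(a+eg_3),\qquad(\kappa-z^2R_\mu)g_3=czg_2.
\]
Hence $g_2=\frac a\nu z+O(z^3)$ and $g_3=\frac{ac}{\nu\kappa}z^2+O(z^4)$. So the orders $o_{\mu,j}$ are $0$, $1$ and $2$. Since $M=\Id$, the Kalman condition holds, and item~1 follows from~\eqref{eq-simple}.

The condition~\eqref{Loc} says that $\Op(G_\mu)f_0$ is $H^p$ near $x$, with $p=\min_{j\in J_\mu(x)}o_{\mu,j}$. Moreover $\Op(G_\mu)f_0$ equals $\rho_0+\frac a\nu\Op(z)v_0$ up to an element of $H^2(\T)$. In item~2, no $J_\mu(x)$ is empty, so~\eqref{Geo} holds and Theorem~\ref{th-local} applies.

For item~3, take $M=(0,0,1)^{\mathsf T}$. Then $|\det[B_n|M]|=ac^2|n|^3$ and $B_0=0$. So $E$ is defined by the two mean conditions, and we conclude with Corollary~\ref{th-space}.
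\end{proof}

\subsection{Every finite staircase occurs}

\begin{prop}\label{th-stairs}
Let $k\geq1$ and let $T_0\geq T_1\geq\dots\geq T_k>0$ be real numbers. There is a system that satisfies the assumptions of Theorem~\ref{th-time} and has $T^*(s)=T_{\min(\lfloor s\rfloor,k)}$.
\end{prop}

\begin{proof}
Choose $0<\mu<2\pi/T_0$ and $\omega_j=\T\setminus[0,\mu T_j]$ for $0\leq j\leq k$. With the convention $y_{k+1}=0$, consider
\[
\partial_ty_0+\mu\partial_xy_0=\partial_xy_1+u_0,\qquad\partial_ty_j-\partial_x^2y_j=\partial_xy_{j+1}+u_j\quad(1\leq j\leq k).
\]
Here $M=\Id$, and~\eqref{eq-G} holds with $R_\mu=0$ and $G_\mu=\big((-z)^j(1+\mu z)^{-j}\big)_{0\leq j\leq k}$. So $o_{\mu,j}=j$, and~\eqref{eq-simple} gives the result.
\end{proof}

\subsection{Two equations controlled by the parabolic one}

Let $d=2$, $M=(0,1)^{\mathsf T}$, $A=(a_{ij})$ and $K=(k_{ij})$. When $a_{12}=0$ and $k_{12}\neq0$, Koenig and Lissy proved that $H^2\times L^2$ data are null-controllable in large time, and conjectured that some $H^1\times L^2$ data are not \cite[\S5.1]{KL23}. The second item below proves this conjecture.

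\begin{prop}
Let $|a_{11}|T>\ell(\omega_1)$. The space of $L^2$ data that can be steered to $0$ is
\begin{itemize}
\item $E\cap(H^1(\T)\times L^2(\T))$ if $a_{12}\neq0$;
\item $H^2(\T)\times L^2(\T)$ if $a_{12}=0$ and $k_{12}\neq0$.
\end{itemize}
\end{prop}

\begin{proof}
Write $G_\mu=(1,g)$, so that $\Kc_\mu=g$. The second column of~\eqref{eq-G} gives $g=(a_{12}z+k_{12}z^2)/(D+O(z))$. The order $p$ of $g$ is $1$ in the first case and $2$ in the second. Since $\Op(g)$ maps $L^2$ into $H^p$, the condition $\Op(G_\mu)f_0\in H^p$ of Corollary~\ref{th-space} means that the first component of $f_0$ is in $H^p$. In the second case, $|\det[B_n|M]|=|k_{12}|$, so $E=L^2(\T)^2$.
\end{proof}

\appendix
\section{A system with the largest possible loss of regularity}\label{app}

We prove the second item of Theorem~\ref{th-bound}. We first choose the characteristic polynomial of $\Bc$, and then recover the matrix from it. This is an elementary version of the correspondence between polynomial matrices and line bundles on spectral curves~\cite{Beauville90}. Step~1 is a classical argument of Hermite--Birkhoff interpolation (see~\cite{AS69}), and Step~3 is the classical column reduction (see \cite[\S6.3]{Kailath80}).

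\begin{proof}[Proof of Theorem~\ref{th-bound}, item 2]
Write $p=p^*$ and $\zeta=1/z$. Degrees are as in Section~\ref{ssec-bound}, and all polynomials and germs have real coefficients. Set
\[
\delta(k)=k+\min(k,d_\p),\qquad N=\delta(d-1)=d_\h-1+2d_\p,\qquad m_a=\delta(d-1-a).
\]
Let $\Wc\subset\R[\lambda,\zeta]$ be the span of the monomials $\lambda^a\zeta^b$ with $0\leq a\leq d-2$ and $0\leq b<m_a$. Its dimension is $\sum_{k=1}^{d-1}\delta(k)=p$.

The substitution $\rho\mapsto z^{N-1}\rho(w/z,1/z)$ maps these monomials to the monomials
\begin{equation}\label{eq-monomials}
w^az^c,\qquad0\leq a\leq d-2,\quad\beta_a\leq c<\beta_a+m_a,\qquad\text{where }\beta_a=\max(0,a+1-d_\h).
\end{equation}

\step1{An interpolation property}
We claim that $\rho\in\Wc\mapsto z^{N-1}\rho(\eu^z/z,1/z)$ induces a bijection onto the power series modulo $z^p$. Both spaces have dimension $p$. The $k$-th derivative of $z^c\eu^{az}$ at $z=0$ is the $c$-th derivative of $y^k$ at $y=a$. By transposition, we must show the following: a real polynomial $\psi$ of degree less than $p$ is zero if, for each $0\leq a\leq d-2$, $\psi^{(\beta_a)}$ vanishes to order at least $m_a$ at $a$.

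Assume that $\psi\neq0$. We show by induction on $a$ that $\psi^{(\beta_a)}$ is nonzero and has at least $m_0+\dots+m_a-\beta_a$ zeros in $[0,a]$, counted with multiplicity. This holds for $a=0$, since $\beta_0=0$. Next, $\beta_{a+1}-\beta_a\in\{0,1\}$. The polynomial $\psi^{(\beta_a)}$ is nonzero and vanishes at $a$, so its derivative is nonzero. By Rolle's theorem, differentiating loses at most one zero in $[0,a]$. The point $a+1$ brings $m_{a+1}$ more zeros, which completes the induction.

For $a=d-2$, we get a nonzero polynomial of degree less than $p-\beta_{d-2}$ with at least $p-\beta_{d-2}$ zeros. This is absurd, and the claim is proved.

\step2{Choice of the characteristic polynomial}
Let
\[
P=\prod_{i=1}^{d_\h}(\lambda-i\zeta)\prod_{i=1}^{d_\p}(\lambda-i\zeta^2)+\zeta\rho_0,\qquad\rho_0\in\Wc.
\]
It is monic of degree $d$ in $\lambda$. By~\eqref{eq-monomials},
\[
\Phi(w,z)=z^{N+1}P\Big(\frac wz,\frac1z\Big)=\prod_{i=1}^{d_\h}(w-i)\prod_{i=1}^{d_\p}(zw-i)+z\cdot z^{N-1}\rho_0\Big(\frac wz,\frac1z\Big)
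\]
is a polynomial. For $w=\eu^z$, the first term is $O(z)$. By Step~1, we can therefore choose $\rho_0$ so that $\Phi(\eu^z,z)=O(z^{p+1})$.

The roots $1,\dots,d_\h$ of $\Phi(\cdot,0)$ are simple. The implicit function theorem gives roots $\lambda_i=w_i(z)/z$ of $P$, for $1\leq i\leq d_\h$, with $w_i(0)=i$ and $w_1=\eu^z+O(z^{p+1})$. Similarly, since $m_a\leq2(d-1-a)$, the expression $z^{2d}P(w/z^2,1/z)$ is a polynomial, equal to $w^{d_\h}\prod_{i\leq d_\p}(w-i)$ at $z=0$. This gives the other roots $\lambda_{d_\h+i}=(i+O(z))/z^2$, for $1\leq i\leq d_\p$.

It follows that a product of $k$ distinct roots has degree at most $\delta(k)$, and that
\[
\deg\partial_\lambda P(\lambda_1,\zeta)=N,\qquad\deg\prod_{i<k}(\lambda_i-\lambda_k)=p.
\]
Since $w_1=\eu^z+O(z^{p+1})$, Step~1 and~\eqref{eq-monomials} also give
\begin{equation}\label{eq-normal}
\rho\in\Wc\ \text{ and }\ \deg\rho(\lambda_1,\zeta)\leq N-1-p\quad\Longrightarrow\quad\rho=0.
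\end{equation}

\step3{Column reduction}
Set
\[
V=\diag(z^p,1,\dots,1)\,(\lambda_i^a)_{1\leq i\leq d,\ 0\leq a<d}.
\]
Then $\deg\det V=0$. For $U\in\mathrm{GL}_d(\R[\zeta])$, let $k_1,\dots,k_d$ be the degrees of the columns of $VU$. Their sum is at least $\deg\det(VU)=0$. Choose $U$ that minimizes this sum.

The leading coefficients of the columns are then linearly independent. Indeed, suppose that they satisfy a nontrivial relation with coefficients $c_i$. Among the indices with $c_i\neq0$, pick $l$ with $k_l$ maximal. Replacing column $l$ by the combination of the columns with coefficients $c_i\zeta^{k_l-k_i}$ is invertible over $\R[\zeta]$ and lowers $k_l$, a contradiction.

Hence $VU=G\diag(\zeta^{k_i})$, with $G$ holomorphic and invertible at $z=0$, and $\sum_ik_i=0$.

\step4{All the $k_i$ vanish}
Otherwise, $k_l>0$ for some $l$. The $l$-th row $y\neq0$ of $(VU)^{-1}$ then has degree at most $-1$, and $yV$, which is a row of $U^{-1}$, is polynomial in $\zeta$. Set $\widetilde y=(z^py_1,y_2,\dots,y_d)$. The sums $\sum_i\widetilde y_i\lambda_i^a$, $0\leq a<d$, are thus polynomials in $\zeta$. Consider
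\[
\rho=\sum_i\widetilde y_i\,\frac{P(\lambda,\zeta)-P(\lambda_i,\zeta)}{\lambda-\lambda_i}=\sum_i\widetilde y_i\prod_{k\neq i}(\lambda-\lambda_k).
\]
The first expression shows that $\rho\in\R[\lambda,\zeta]$. The second one shows that the coefficient of $\lambda^a$ has degree at most $\delta(d-1-a)-1$. So $\rho\in\Wc$.

Moreover, $\rho(\lambda_i,\zeta)=\widetilde y_i\,\partial_\lambda P(\lambda_i,\zeta)$. Hence $\rho\neq0$ and $\deg\rho(\lambda_1,\zeta)\leq N-1-p$. This contradicts~\eqref{eq-normal}.

\step5{Conclusion}
Multiplying $U$ on the right by a constant matrix, we may assume that $G=VU$ satisfies $G(0)=\Id$. Let $C(\zeta)$ be the matrix of multiplication by $\lambda$ modulo $P$ in the basis $1,\lambda,\dots,\lambda^{d-1}$, and let $\mathbf e=(1,0,\dots,0)^{\mathsf T}$. We have $VC=\diag(\lambda_i)V$ and $[C|\mathbf e]=\Id$. Define
\[
\Bc=U^{-1}CU=G^{-1}\diag(\lambda_i)\,G,\qquad M=U^{-1}\mathbf e=G^{-1}(z^p,1,\dots,1)^{\mathsf T}.
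\]
Both are real polynomials in $\zeta$. The vector $M$ is bounded as $\zeta\to\infty$, so it is constant. The matrix $\Bc$ has degree $2$, so $\Bc=\zeta^2B-\zeta A-K$, with $B=\diag(0,\dots,0,1,2,\dots,d_\p)$.

The coefficient of $\zeta$ in $\Bc$ is that of $\diag(\lambda_i)$ plus $BG'(0)-G'(0)B$. The upper left block of this commutator is zero. Hence $A'=-\diag(1,\dots,d_\h)$, so \eqref{H1}--\eqref{H4} hold and no speed vanishes. The Kalman matrix $[\Bc|M]=U^{-1}$ is invertible for every $\zeta\in\C$.

Finally, $G$ satisfies~\eqref{eq-G}. For the simple speed $\mu=-1$, $G_\mu$ is the first row of $G$, and $\Kc_\mu=G_\mu M=z^p$. Thus $p_\mu(\{1\})=p^*$. Taking $J=\{1\}$ in~\eqref{eq-Ts} gives $T^*(s)=+\infty$ for $s<p^*$.
\end{proof}

\end{document}
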